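# STRIDE: Approximating All Temporal Motif Counts of a Fixed Template in Scanning Time plus a Quasi-Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal motifs are usually studied in families: one fixes a static template and counts all $N$ motifs with $\ell$ temporal edges that project onto it. The number $N$ is exponential in $\ell$. The general method lists the static copies of the template and scans their temporal edges, $W$ in total, at a worst-case cost of order $N$ per edge. Matrix multiplication can lower this to about $\sqrt N$.

We show that, for relative approximation of all the counts, the dependence on $N$ can be made additive. Let the template, accuracy and confidence be fixed, and let the copies be listed. Our randomized algorithm STRIDE approximates all $N$ counts of any network with distinct timestamps in time $O(W)+N^{\mathrm{polylog}\,N}$. For all fixed $\gamma>0$ and $k$, it approximates all counts below $W^k$ in time $O(WN^\gamma)+N^{O(1)}$. These bounds use no complexity hypothesis and no lower bound on the counts. We also show that beating $\sqrt N$ per edge by a polynomial factor for exact counts would speed up the summation of arbitrary rank-one 0/1 tensors.

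## 1 Introduction

A temporal network records who interacted with whom, and when. Its local dynamics are commonly described by counts of *temporal motifs*, small patterns whose edges occur in a given order within a duration $\delta$ [17]. An analyst rarely knows in advance which pattern matters. Sarpe and Vandin [19] therefore proposed counting together all motifs that share a static *template* $H$, and gave the sampling algorithm odeN for this task. These families grow quickly: a triangle has 8 motifs with three edges, 96 with four and 800 with five.

The purpose of simultaneous counting is to avoid paying for each motif separately. odeN achieves this for the static part of the work, since each sampled copy of $H$ serves all the motifs. Its temporal part still updates a table of order $N$ counters for every edge it scans, where $N$ is the number of motifs. The prefix–suffix factorisation recently proposed for path signatures [20] carries over to this setting, but it writes about $\sqrt N$ numbers per edge, however fast matrices can be multiplied.

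Sampling alone does not remove this cost. A relative approximation must find a motif that occurs only once, and the one copy that holds it may look like any other.

We ask whether all the counts can be approximated for essentially the price of one. Fix $H$, the accuracy and the confidence. Let $W$ be the total length of the edge sequences of the static copies of $H$. Our running times exclude the listing of these copies, which does not depend on $\ell$. Our contributions are the following.

- **Polynomial overhead.** For all fixed $\gamma>0$ and $k$, all counts below $W^k$ can be approximated in time $O(WN^\gamma)+N^{O(1)}$. Each remaining count is either approximated or certified to be at least $W^k$. Without a threshold, the overhead is $N^{O(1)}C_{\max}^\gamma$, where $C_{\max}$ is the largest count (Theorem 4.6 and Corollary 4.7).
- **Constant cost per edge.** With no restriction on the counts, all of them can be approximated in time $O(W)+N^{\mathrm{polylog}\,N}$ (Theorem 4.8).
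- **Exact supports.** The motifs that occur can be determined deterministically in time $O(WN^\gamma)+N^{O(1)}$. The same method computes the exact support of every sequential pattern of length $\ell$ over a fixed alphabet (Corollary 4.9).
- **Exact counts.** For every template, we reduce the summation of rank-one 0/1 tensors to exact counting (Theorem 5.1). An exact algorithm with cost $N^{1/2-\Omega(1)}$ per edge would improve the best exponent we know for that problem.

The results are asymptotic. The exponent of the polynomial overhead depends on $H$, $\gamma$ and $k$ and is very large, and we report no experiments.

## 2 Preliminaries

We use the model of [17, 19].

**Definition 2.1.** A *temporal network* $T$ is a set of $m$ temporal edges $(x,y,t)$, with nodes $x\ne y$ and timestamp $t$. We assume that timestamps are distinct. Forgetting directions, timestamps and multiplicities gives the *static projection* $G_T$.

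**Definition 2.2.** A *temporal motif* $M$ is a sequence of $\ell$ arcs forming a connected multigraph, considered up to renaming of its nodes. A *$\delta$-instance* of $M$ is a sequence of edges of $T$ with timestamps $t_1<\dots<t_\ell\le t_1+\delta$ whose arcs form $M$ under a bijection of nodes. The *count* $C_M$ is the number of $\delta$-instances.

A *template* is a connected simple graph $H$ with $q\ge1$ edges. For $\ell\ge\max\{q,2\}$, let $\mathcal M(H,\ell)$ be the set of motifs with $\ell$ arcs whose underlying simple graph is isomorphic to $H$. Put $N=|\mathcal M(H,\ell)|$.

**Problem 1 (template counting [19]).** Compute $C_M$ for every $M\in\mathcal M(H,\ell)$.

**Problem 2 (template approximation [19]).** Given $\varepsilon,\eta\in(0,1)$, compute numbers $C'_M$ such that, with probability at least $1-\eta$, we have $|C'_M-C_M|\le\varepsilon C_M$ for every $M\in\mathcal M(H,\ell)$.

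We write $\kappa=\varepsilon^{-2}\log(2/\eta)$, with logarithms in base 2.

**Motifs as words.** Let $\Sigma$ be the set of the $d=2q$ arcs of $H$. A word $w\in\Sigma^\ell$ is *covering* if it uses an arc of every edge, and it then defines a motif $M_w$. Two covering words define the same motif exactly when an automorphism of $H$ maps one to the other. Only the identity fixes a covering word, and at least $d^{\ell-q}$ words are covering. Hence $N=\Theta(d^\ell)$.

A *copy* is a subgraph $h\subseteq G_T$ isomorphic to $H$, and we fix one isomorphism for each copy. Its *sequence* $S_h$ lists the temporal edges that project onto $h$ in time order, each labelled by its letter in $\Sigma$. Put
$$W=\sum_h|S_h|,$$
and assume $W\ge2$. The copies can be listed with a worst-case optimal join [16], after which the sequences are built by merging sorted lists. We take the sequences as our input.

For a string $S$ and a word $v$, an *occurrence* of $v$ is an increasing sequence of positions of $S$ that spell $v$. The number of occurrences is $\mathrm{occ}(S,v)$.

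We use a word RAM with unit-cost arithmetic on timestamps and access to uniform random integers. Hidden constants may depend on $H$ and on parameters declared fixed, but never on $\ell$.

## 3 Related Works

Paranjape et al. [17] solve Problem 1 by scanning each $S_h$ with a table of counters, in time $O(WN)$. odeN [19] applies this scan to sampled copies. Other sampling algorithms [12, 18, 21] treat one motif at a time, and Mayura [15] shares search paths among similar motifs. Madathil, Meeks and Roth [13] classify the parameterised complexity of counting a single pattern. None of these works gives a worst-case cost per edge of $N^\gamma$ for arbitrarily small $\gamma$.

The strongest competing technique we know comes from path signatures, the continuous analogue of subsequence counts. Shmelev and Salvi [20] write a signature as a product of a matrix of prefix terms and a matrix of suffix terms. The same factorisation applies to the strings of Lemma 4.1 below. With rectangular matrix multiplication [11], its cost per edge approaches $\sqrt N$ when $W$ is a large power of $N$. We regard this as the bound to beat, although it gives exact counts and we give approximations.

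We borrow three ideas.

- Grouping inputs by short descriptions and treating each description once is the "Four Russians" method [1].
- Sets of short subsequences are the subject of Simon's congruence. Fleischer and Kufleitner [5] compute its normal forms in linear time for a fixed alphabet. A binomial bound of the kind in Lemma 4.3 appears in the work of Masopust and Thomazo [14].
- Our estimator is a rejection sampler in the style of Karp, Luby and Madras [8].

Over $a\ge2$ letters, Simon's congruence has $2^{\Theta(\ell^{a-1}\log\ell)}$ classes [7], which is superpolynomial in $N$. One table entry per class therefore cannot give polynomial overhead. Our main technical step, Lemma 4.4, places each string in several entries of a polynomial-size table, and does so in a way that also records the magnitude of its counts.

## 4 STRIDE

### 4.1 Overview of STRIDE

The algorithm has four steps.

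1. It removes the duration constraint by folding consecutive time intervals onto each other.
2. It replaces each subsequence count by yes/no tests. A test asks whether the word still fits in the string when its $i$-th letter must pass about $b^{\theta_i}$ copies of itself, for a suitable base $b$.
3. It computes, exactly and for all tests at once, how many strings pass each test.
4. It turns these coarse statistics into relative approximations by sampling.

The saving is in step 3. A greedy match of $B$ letters can end in only polynomially many positions, although there are exponentially many words of length $B$. We therefore enumerate the positions where blocks of letters end, instead of the words themselves.

### 4.2 Algorithm Description

**Folding.** Let $I_i=[i\delta,(i+1)\delta)$. Let $A=\Sigma\times\{0,1\}$ and $a=|A|=4q$. Whenever $S_h$ has an edge in $I_i$, form a string over $A$ as follows.

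- An edge with letter $c$ and time $t\in I_i$ gives the letter $(c,0)$ with key $t$.
- An edge with letter $c$ and time $t\in I_{i+1}$ gives the letter $(c,1)$ with key $t-\delta$.

Sort by key, placing the second kind first in case of a tie. Let $\mathcal S$ be the multiset of these strings. It has at most $W$ members, has total length at most $2W$, and is built in time $O(W)$.

For $v\in A^\ell$, put $G(v)=\sum_{S\in\mathcal S}\mathrm{occ}(S,v)$. For $w\in\Sigma^\ell$ and $1\le j\le\ell$, put
$$w^{(j)}=(w_{j+1},1)\cdots(w_\ell,1)\,(w_1,0)\cdots(w_j,0).$$

**Lemma 4.1.** For every covering word $w$,
$$C_{M_w}=\sum_{\pi\in\mathrm{Aut}(H)}\ \sum_{j=1}^{\ell}G\big((\pi w)^{(j)}\big).\tag{1}$$

The terms are nonnegative, so it suffices to approximate each $G(v)$.

**Scaled words.** Fix an integer $b\ge2$ and a string $S$. For $s\ge0$, a *$(c,s)$-mark* is a position holding the $j$-th copy of the letter $c$, for some $j$ divisible by $b^s$. The *step* $(c,s)$ moves from a position $p$:

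- to the first $(c,0)$-mark after $p$, if $s=0$;
- to the second $(c,s)$-mark after $p$, if $s\ge1$.

The step fails if that mark does not exist. With rank and position arrays for each letter, a step takes constant time.

A *scaled word* is a pair $(v,\theta)\in A^\ell\times\mathbb Z_{\ge0}^\ell$, and we write $|\theta|=\sum_i\theta_i$. The string $S$ *accepts* it if the steps $(v_1,\theta_1),\dots,(v_\ell,\theta_\ell)$ all succeed from position 0. Let $n(v,\theta)$ be the number of accepting strings.

Consider an occurrence $p_1<\dots<p_\ell$ of $v$, and put $p_0=0$.

- Its *gap vector* $x$ has $x_i$ equal to the number of letters $v_i$ in $(p_{i-1},p_i]$.
- Its *profile* $\theta$ has $\theta_i$ equal to the largest $s\ge1$ for which this interval contains at least two $(v_i,s)$-marks. If there is no such $s$, then $\theta_i=0$.

**The estimator.** Given a finite set $\Theta$ of vectors, call $(\theta,S,x)$ a *candidate* for $v$ if $\theta\in\Theta$, the string $S$ accepts $(v,\theta)$, and $x$ is an integer vector with $1\le x_i\le2b^{\theta_i+1}$. The number of candidates is
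$$V(v)=(2b)^\ell\sum_{\theta\in\Theta}n(v,\theta)\,b^{|\theta|}.$$
A candidate is *good* if $x$ is the gap vector of an occurrence of $v$ in $S$ with profile $\theta$.

The routine `Estimate` returns 0 if $V(v)=0$. Otherwise it draws
$$R=\big\lceil3|\Theta|(2b)^\ell\varepsilon^{-2}\ln(4a^\ell/\eta)\big\rceil$$
independent uniform candidates, and returns $V(v)$ times the fraction that are good. To draw one, it chooses $\theta$ with probability proportional to $n(v,\theta)b^{|\theta|}$, then a uniform accepting string, and then a uniform $x$. Testing it takes $O(\ell)$ rank and position queries.

> **Algorithm 1: STRIDE**
>
> **Input:** the sequences $S_h$; $\ell,\delta,\varepsilon,\eta$; an integer threshold $X\ge2$; a constant $\gamma\in(0,1]$.
>
> 1. Set $K=\lceil2/\gamma\rceil$, $b=\lceil X^{1/(K\ell)}\rceil$ and $\Theta=\{\theta:|\theta|\le K\ell\}$.
> 2. Build $\mathcal S$.
> 3. Run `Index` to obtain $n(v,\theta)$ for all $v\in A^\ell$ and $\theta\in\Theta$.
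> 4. Call $v$ *large* if $n(v,\theta)>0$ for some $\theta$ with $|\theta|=K\ell$.
> 5. Run `Estimate` for each $v$ that is not large.
> 6. For each motif $M$, report "$C_M\ge X$" if some word in (1) is large. Otherwise report the sum of the estimates in (1).

The subroutine `Index` is described in Appendix A.

### 4.3 Time Complexity

Line 2 takes time $O(W)$. Line 3 takes time $O(2^{\gamma\ell})$ per string, followed by $N^{O(1)}$ work on a table shared by all strings. Line 5 draws $N^{O(1)}X^{\gamma/2}\kappa$ candidates. Only lines 2 and 3 visit every string.

### 4.4 Theoretical Guarantees

The proofs are in Appendix B. We first relate scaled words to counts.

**Lemma 4.2.** The following hold for every string $S$ and word $v$.

1. An occurrence is determined by its gap vector $x$. If its profile is $\theta$, then $S$ accepts $(v,\theta)$ and $1\le x_i\le2b^{\theta_i+1}$ for all $i$.
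2. If $S$ accepts $(v,\theta)$, then $\mathrm{occ}(S,v)\ge b^{|\theta|}$, and $S$ accepts $(v,\theta')$ whenever $0\le\theta'\le\theta$ coordinatewise.

The next lemma limits where a greedy match can go.

**Lemma 4.3.** Let $P_1,\dots,P_u$ be sets of positions. A *move* chooses one of the sets and goes to its next element, if there is one. From any position, at most $\binom{B+u}{u}$ positions, including the starting one, can be reached by at most $B$ moves.

**Lemma 4.4.** Fix an alphabet, an integer $K\ge1$ and $\gamma>0$. Given any base $b\ge2$ and $Z$ strings of total length $L$, `Index` computes $n(v,\theta)$ for all scaled words of length $\ell$ with $|\theta|\le K\ell$. It is deterministic and takes time
$$O(L+Z\,2^{\gamma\ell})+2^{O(\ell)}.$$
Afterwards, whenever $n(v,\theta)>0$, a uniform accepting string can be drawn in time $O(\ell)$.

**Lemma 4.5.** Suppose $\Theta$ contains every $\theta$ with $n(v,\theta)>0$. Then `Estimate` is within $\varepsilon G(v)$ of $G(v)$ with probability at least $1-\eta/(2a^\ell)$.

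These lemmas give our first main result.

**Theorem 4.6.** For every template $H$ and $\gamma\in(0,1]$ there is a constant $D$ such that Algorithm 1 runs in time
$$O\big(WN^\gamma+N^DX^\gamma\kappa\big).$$
Every report "$C_M\ge X$" is correct. With probability at least $1-\eta$, all other reports are within $\varepsilon C_M$ of $C_M$.

**Corollary 4.7.** Fix $H$, $\gamma\in(0,1]$ and an integer $k\ge1$.

1. The guarantee of Theorem 4.6 for $X=W^k$ can be obtained in time $O(WN^\gamma)+(N\kappa)^{O(1)}$.
2. Problem 2 can be solved in time $O(WN^\gamma)+(N\kappa)^{O(1)}C_{\max}^{\gamma}$, where $C_{\max}=\max\{1,\max_MC_M\}$ need not be known.

For example, let $\kappa$ be constant, let all counts be below $W^k$, and let $N=W^c$ for a small enough constant $c>0$. The running time is then $O(W^{1+\gamma c})$, compared with at least $W^{1+c/2}$ for the prefix–suffix method.

A variant with a larger table has constant cost per edge, whatever the counts are.

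**Theorem 4.8.** For every template $H$ with $q$ edges, Problem 2 can be solved in time
$$O(W)+2^{O(\ell^{4q}\log\ell)}\,\kappa^2 .$$

Since $\ell=O(\log N)$, the overhead is quasi-polynomial in $N$. For constant $\kappa$, the whole running time is $O(W)$ as long as $\ell\le(\log W)^{1/(4q+1)}$.

**Corollary 4.9.** Fix $\gamma>0$.

1. Given $Z$ strings of total length $L$ over a fixed alphabet, one can compute, for every word of length $\ell$, the exact number of strings containing it as a subsequence. This takes deterministic time $O(L+Z2^{\gamma\ell})+2^{O(\ell)}$.
2. For fixed $H$, the set of motifs with $C_M>0$ can be computed in deterministic time $O(WN^\gamma)+N^{O(1)}$.

## 5 Exact Counts

Consider vectors $x_{j,i}\in\{0,1\}^n$, for $j\le J$ and $i\le k$, and the task of computing all entries of
$$\sum_{j=1}^J x_{j,1}\otimes\cdots\otimes x_{j,k}.\tag{2}$$
This is the Kruskal operator. For fixed $k$, and $J$ polynomial or quasi-polynomial in $n$, the best method we know splits the factors into two halves and multiplies matrices; see [2]. It spends about $n^{\lceil k/2\rceil}$ or more per summand.

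**Theorem 5.1.** Suppose that, for some template $H$, Problem 1 can be solved in time $O(WN^\tau)+U(N)$, where $\tau\ge0$ and $U$ is nondecreasing. Then there is a constant $c$ such that, for every fixed $k$, the tensor (2) can be computed in time
$$\widetilde O\big(Jn^{\tau k+2}+n^{k+c}+U(n^{k+1})\big),$$
where $\widetilde O$ hides factors polylogarithmic in $nJ$.

Thus any $\tau<1/2$ with quasi-polynomial overhead would improve the exponent for (2) for all large $k$. An exact version of Theorem 4.8 would bring the cost down to $\widetilde O(n^2)$ per summand for every $k$.

This is a reduction, and we claim no lower bound from it. The hyperclique hypothesis, a natural source of such bounds, has been refuted [3, 4].

## 6 Conclusions

For a fixed template, approximating all motif counts does not require a cost per edge that grows with the number of motifs. The dependence can be moved into an additive term that is quasi-polynomial in that number. For polynomially bounded counts, a polynomial term suffices at a cost of $N^\gamma$ per edge.

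Three questions remain. We do not know whether the factor $C_{\max}^\gamma$ in Corollary 4.7 can be removed. We do not know whether exact counting can go below $\sqrt N$ per edge with polynomial overhead. Finally, our overhead accounts for every possible table entry, and it would be useful to measure how many entries occur in real networks.

## A STRIDE's Subroutine `Index`

Lemma 4.3 is useful when a block of steps is long compared with the number of different steps allowed in it. A scaled word may use many different scales. We therefore enumerate its few large scales explicitly, and apply the lemma to the stretches between them.

**Constants.** Choose $\alpha\in(0,1/2]$, with $1/\alpha$ an integer, so small that
$$\Big(\frac{e^2aK}{\alpha^2}\Big)^{\alpha}\Big(\frac{3e}{\alpha}\Big)^{2a\alpha}\le2^{\gamma/2}.\tag{3}$$
This is possible because the left side tends to 1 as $\alpha\to0$. Then choose an integer $\sigma^*$ with $\sum_{\sigma=1}^{\sigma^*}1/\sigma\ge K/\alpha$.

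**Frames.** A *frame* consists of:

- a threshold $\sigma\in\{1,\dots,\sigma^*\}$;
- a set of at most $\alpha\ell/\sigma$ *heavy* indices in $\{1,\dots,\ell\}$;
- a step $(c,s)$ with $s\ge\sigma$ for each heavy index, such that these scales sum to at most $K\ell$.

The $a\sigma$ steps with scale below $\sigma$ are *light*. A scaled word *fits* the frame if it has the prescribed steps at the heavy indices and light steps elsewhere.

Put $B=\sigma/\alpha$. Cut each maximal run of non-heavy indices, from the left, into *blocks* of length $B$, the last of which may be shorter.

**Routes and types.** A *route* of a string $S$ in a frame is obtained by starting at position 0 and passing through the indices from left to right.

- At a heavy index, apply its step. Abandon the route if the step fails.
- At a block of length $B'$, let $Q$ be the set of positions reachable from the current position by at most $B'$ light steps. Choose any $p'\in Q$ and continue from $p'$.

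For each block, record a partial automaton. Its states are $Q$, and its transitions are the light steps that stay in $Q$. It starts at the current position and accepts at $p'$. Number its states in breadth-first order and forget the actual positions. The *type* of the route is the frame together with this list of automata.

A type *matches* a scaled word that fits its frame if each automaton accepts the steps in its block.

**The subroutine.** For every string, every frame and every route, `Index` appends the string to a list kept for the type of the route.

Then it treats each scaled word with $|\theta|\le K\ell$. It selects one frame that the word fits, and finds all matching types of that frame. It returns the total length of their lists as $n(v,\theta)$, and stores the prefix sums of these lengths.

## B Proofs

**Proof of Lemma 4.1.** An instance of $M_w$ projects onto a unique copy $h$. Under the isomorphism fixed for $h$, it spells $\pi w$ for a unique automorphism $\pi$. Conversely, each subsequence of $S_h$ that spells some $\pi w$ and has duration at most $\delta$ is an instance.

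Consider such a subsequence spelling a word $u$, with first timestamp $t_1\in I_i$. It lies in $I_i\cup I_{i+1}$. Let $j\ge1$ be the number of its edges in $I_i$.

If $j=\ell$, the duration constraint holds automatically, and these subsequences are the occurrences of $u^{(\ell)}$ in the folded string for $(h,i)$.

If $j<\ell$, the constraint is $t_\ell-\delta\le t_1$. By the rule for ties, this says exactly that the last edge precedes the first edge in the folded string. Folding preserves the order within each interval, so these subsequences correspond bijectively to the occurrences of $u^{(j)}$.

Summing over $h,i,j$ and $\pi$ gives (1). ∎

**Proof of Lemma 4.2.** We use the following observation. Suppose $0=p_0<p_1<\dots<p_\ell$. Suppose also that $(p_{i-1},p_i]$ contains a letter $v_i$ when $\theta_i=0$, and two $(v_i,\theta_i)$-marks when $\theta_i\ge1$. Then $S$ accepts $(v,\theta)$, because by induction the $i$-th step succeeds and ends no later than $p_i$.

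For part 1, the position $p_i$ is the $x_i$-th letter $v_i$ after $p_{i-1}$, so $x$ determines the occurrence. The observation gives acceptance. Any $2b^{\theta_i+1}$ consecutive copies of $v_i$ include two $(v_i,\theta_i+1)$-marks. By the maximality of $\theta_i$, it follows that $x_i<2b^{\theta_i+1}$.

For part 2, let $p_i$ be the position after the $i$-th step. The interval $(p_{i-1},p_i]$ contains at least $b^{\theta_i}$ letters $v_i$. Choosing one in each interval gives at least $b^{|\theta|}$ occurrences. A mark of one scale is a mark of every smaller scale, so the observation also applies to every $\theta'\le\theta$. ∎

**Proof of Lemma 4.3.** We use induction on $B+u$. The claim is clear if $B=0$ or $u=0$. If some set has no element after the start, we discard it and apply the induction hypothesis. Otherwise, let $p$ be the furthest position reachable in one move, and say that it is reached using $P_u$.

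Any move using $P_u$ ends at or after $p$. So positions before $p$ are reached without it, and there are at most $\binom{B+u-1}{u-1}$ of them.

Now consider a sequence of moves that ends after $p$. Its first move ends at or before $p$, so the move that first passes $p$ is a later one. That move would have the same endpoint if it started at $p$. Hence the final position can be reached from $p$ in at most $B-1$ moves. Including $p$, there are at most $\binom{B-1+u}{u}$ such positions.

The two bounds sum to $\binom{B+u}{u}$. ∎

**Proof of Lemma 4.4.** *Every scaled word fits a frame.* Let $|\theta|\le K\ell$, and let $h_\sigma$ be the number of indices with $\theta_i\ge\sigma$. Then $\sum_{\sigma\ge1}h_\sigma=|\theta|$. If $h_\sigma>\alpha\ell/\sigma$ held for every $\sigma\le\sigma^*$, this sum would exceed $K\ell$. So some $\sigma\le\sigma^*$ has $h_\sigma\le\alpha\ell/\sigma$, and it defines a frame that the word fits.

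*Correctness.* Fix a scaled word and the frame selected for it. On an input whose length is that of its block, each automaton reproduces the steps in $S$, since every position visited belongs to $Q$. It follows, block by block, that the type of a route matches exactly when all steps of the scaled word succeed and the route chooses the positions at which the blocks actually end.

An accepting string therefore has exactly one matching route in this frame, and every other string has none. The lists of the matching types partition the accepting strings. This gives $n(v,\theta)$, and binary search in the prefix sums gives a uniform accepting string.

*Number of frames.* There are $\binom{K\ell}{h}$ ways to choose $h$ positive scales with sum at most $K\ell$. The number of frames is thus at most
$$\sigma^*\sum_{h\le\alpha\ell}\binom\ell h a^h\binom{K\ell}h=O(\ell)\Big(\frac{e^2aK}{\alpha^2}\Big)^{\alpha\ell}.$$
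Here we used that a term with $h\ge1$ is at most $(e^2aK\ell^2/h^2)^h$, which increases with $h$ for $h\le\ell$.

*Number of routes.* A frame with threshold $\sigma$ and $h$ heavy indices has at most
$$g=\ell/B+h+1\le2\alpha\ell/\sigma+1$$
blocks. A light step consists of at most two moves among $a\sigma$ sets of marks. By Lemma 4.3, each set $Q$ has size at most
$$r=\binom{2B+a\sigma}{a\sigma}\le\Big(e\Big(1+\frac2{a\alpha}\Big)\Big)^{a\sigma}\le\Big(\frac{3e}\alpha\Big)^{a\sigma}.$$
As $\sigma\le\sigma^*$, the number $r$ is bounded by a constant. At every stage, the number of partial routes is at most
$$r^g=O\big((3e/\alpha)^{2a\alpha\ell}\big).$$

*Time.* The rank and position arrays take time $O(L)$. Each automaton has constant size and is built in constant time. By (3), all frames and routes of one string are processed in time $\ell^{O(1)}2^{\gamma\ell/2}=O(2^{\gamma\ell})$.

There are constantly many possible automata and at most $\ell$ blocks, so there are $2^{O(\ell)}$ types. Their lists can be addressed directly. There are also at most $a^\ell\binom{(K+1)\ell}{\ell}=2^{O(\ell)}$ scaled words. Comparing every scaled word with every type takes time $2^{O(\ell)}$, and each binary search takes time $O(\ell)$. ∎

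**Proof of Lemma 4.5.** By Lemma 4.2(1) and the assumption on $\Theta$, the good candidates correspond bijectively to the occurrences of $v$. So there are $G(v)$ of them, and $V(v)=0$ implies $G(v)=0$. By Lemma 4.2(2),
$$V(v)\le(2b)^\ell\sum_{S}\sum_{\theta\in\Theta}\mathrm{occ}(S,v)=|\Theta|(2b)^\ell\,G(v).$$
If $V(v)>0$, each draw is therefore good with probability $p=G(v)/V(v)\ge1/(|\Theta|(2b)^\ell)$. By the Chernoff bound [10], the number of good draws differs from $Rp$ by more than $\varepsilon Rp$ with probability at most
$$2e^{-\varepsilon^2Rp/3}\le\eta/(2a^\ell).\qquad∎$$

**Proof of Theorem 4.6.** If $v$ is large, Lemma 4.2(2) gives $G(v)\ge b^{K\ell}\ge X$. By (1), every report "$C_M\ge X$" is correct.

Suppose $v$ is not large. Then no string accepts $(v,\theta)$ with $|\theta|>K\ell$, because lowering coordinates would give an accepted vector of sum exactly $K\ell$. So Lemma 4.5 applies. A union bound over the $a^\ell$ words, together with (1), gives the guarantee for the remaining motifs.

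Since $2^\ell=O(N)$, Lemma 4.4 bounds the time for lines 2–4 by $O(WN^\gamma)+N^{O(1)}$. Moreover,
$$|\Theta|\le2^{(K+1)\ell}\qquad\text{and}\qquad(2b)^\ell\le4^\ell X^{1/K}\le4^\ell X^{\gamma/2}.$$
So line 5 makes $N^{O(1)}X^{\gamma/2}\kappa$ draws. The integers involved have $O(\log W+\ell+\log X)$ bits, and each draw costs $(\ell+\log X)^{O(1)}$ word operations. This factor is at most $N^{O(1)}X^{\gamma/2}$, which gives the stated time. ∎

**Proof of Corollary 4.7.** For part 1, apply Theorem 4.6 with $\min\{\gamma,1/(2k)\}$ in place of $\gamma$. The overhead is at most
$$N^D\kappa\sqrt W\le W+N^{2D}\kappa^2.$$

For part 2, use the parameter $\gamma/2$. Run the deterministic lines 1–4 for $X=W,W^2,W^4,\dots$, until no motif has a large word in (1). Then run lines 5–6 once.

Every count is at most $W^\ell$, so there are $O(\log\ell)$ rounds. Together they cost $O(WN^\gamma)+N^{O(1)}$. If the final threshold is not $W$, the preceding round certified a count of at least $\sqrt X$. Hence $X\le\max\{W,C_{\max}^2\}$, and
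$$X^{\gamma/2}\le\sqrt W+C_{\max}^\gamma.$$
The term with $\sqrt W$ is bounded as in part 1. ∎

**Proof of Theorem 4.8.** Choose an integer $L_0=2^{O(\ell\log\ell)}$ such that
$$\ell\,\big(a(1+\log L)\big)^\ell\le L\qquad\text{for all }L>L_0.$$
Call a string of $\mathcal S$ *long* if its length exceeds $L_0$, and *short* otherwise. We estimate the contributions of the two families to $G(v)$ separately. Lemma 4.5 applies to each family with its own base $b$.

*Long strings.* Take $b=2$. A string $S$ accepts only vectors with every $\theta_i\le\log|S|$. Test all these scaled words directly, and append $S$ to a list for each one that it accepts. By the choice of $L_0$, this costs $O(|S|)$.

Run `Estimate` with $\Theta=\{0,\dots,\lfloor\log2W\rfloor\}^\ell$. Initialising the lists and sampling for all words costs $(\log4W)^{O(\ell)}\kappa$.

For any constant $c$, either $(\log4W)^{c\ell}\le\sqrt W$, or $\log W=O(\ell^2)$ and so $(\log4W)^{c\ell}=2^{O(\ell\log\ell)}$. Since $\kappa\sqrt W\le W+\kappa^2$, the total cost for long strings is $O(W)+2^{O(\ell\log\ell)}\kappa^2$.

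*Short strings.* Take $b=L_0$. A short string has at most one $(c,1)$-mark for each letter $c$, so we may take $\Theta=\{0\}$.

For each string, build the partial automaton of the steps $(c,0)$ on the positions reachable from 0 in at most $\ell$ steps. Make every state accepting. On words of length $\ell$, it accepts exactly the subsequences of $S$. Breadth-first search builds it and numbers its states in time $O(|S|)$.

By Lemma 4.3, it has at most $r=\binom{\ell+a}{a}$ states. So there are
$$2^{O(r\log r)}=2^{O(\ell^a\log\ell)}$$
possible transition tables. Group the strings by table, using a trie whose nodes have $O(r)$ child pointers. Traversing the trie costs $O(|S|)$ per string, and creating all its nodes costs $2^{O(r\log r)}$.

Testing each word against each table gives $n(v,0)$ and the prefix sums needed for uniform sampling. `Estimate` then costs $2^{O(\ell)}(2L_0)^\ell\kappa=2^{O(\ell^2\log\ell)}\kappa$ over all words.

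Finally, add the two estimates for each word and apply (1). There are $2a^\ell$ estimates, so all are accurate with probability at least $1-\eta$. Since $a=4q$, the running time is as claimed. ∎

**Proof of Corollary 4.9.** A string accepts $(v,0)$ exactly when it contains $v$ as a subsequence. So part 1 follows from Lemma 4.4 with $K=1$ and $b=2$. For part 2, apply part 1 to $\mathcal S$ and use (1). ∎

**Proof of Theorem 5.1.** Let $\mu$ be the Magnus homomorphism from the free group on $\Sigma$ to the invertible noncommutative power series, defined on letters by $\mu(c)=1+c$. We use three classical facts [6, Ch. 5; 9, Chs. 5–6].

- If $S$ has no inverse letters, the coefficient of $w$ in $\mu(S)$ is $\mathrm{occ}(S,w)$.
- A left-normed group commutator of $\beta$ letters has length $O(2^\beta)$. Its image is $1+Y$ plus terms of degree above $\beta$, where $Y$ is the corresponding Lie bracket, which is homogeneous of degree $\beta$.
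- These brackets span the degree-$\beta$ part of the free Lie algebra. By Witt's formula, its dimension is at least $d^\beta/(2\beta)$ for $\beta\ge4$.

Take the least $\beta\ge4$ with $d^\beta/(2\beta)\ge n$, so that $d^\beta=O(n\log n)$. In time $n^{O(1)}$, Gaussian elimination finds commutators $g_1,\dots,g_n$ with linearly independent brackets $Y_1,\dots,Y_n$. It also finds a rational linear map $\Lambda$ that sends each $Y_z$ to the $z$-th unit vector.

*Encoding.* Let $u$ be a word containing one arc of each edge of $H$, and put $\ell=q+k\beta$. For each $j\le J$ define $q+k$ group words, called *sections*. The first $q$ are the letters of $u$. The others are
$$\prod_{z:\,x_{j,i}[z]=1}g_z\qquad(i=1,\dots,k).$$
Multiply the series $\mu(\text{section})-1$ over the sections in order, and sum over $j$. The part of degree $\ell$ is
$$\Phi=u\sum_j\prod_{i=1}^k\Big(\sum_zx_{j,i}[z]\,Y_z\Big).$$
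Removing the prefix $u$ and applying $\Lambda$ to each of the $k$ blocks gives (2). This takes time $\widetilde O(n^{k+c})$, with $c$ independent of $k$. It remains to obtain $\Phi$ from motif counts.

*Queries.* Expanding the product expresses $\Phi$ as a signed sum, over subsets $I$ of the sections, of the degree-$\ell$ parts of $\sum_j\mu(S_{j,I})$. Here $S_{j,I}$ is the concatenation of the sections in $I$.

For an integer $y\ge0$, replace every inverse letter in $S_{j,I}$ by $y$ copies of that letter. This gives an ordinary string $S_{j,I,y}$. For $|w|=\ell$, the number $\mathrm{occ}(S_{j,I,y},w)$ is a polynomial in $y$ of degree at most $\ell$, by the binomial series. Its value at $y=-1$ is the coefficient of $w$ in $\mu(S_{j,I})$.

For each $I$ and each $y\in\{0,\dots,\ell\}$, build a network on $J$ disjoint copies of the node set of $H$. The $j$-th copy carries the edge sequence $S_{j,I,y}$. Use distinct timestamps, and let $\delta$ exceed their range. For a covering word $w$, the count of $M_w$ is
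$$\sum_{\pi\in\mathrm{Aut}(H)}\sum_j\mathrm{occ}(S_{j,I,y},\pi w).$$
Interpolating at $y=-1$ and taking the signed sum over $I$ gives the sum of the coefficients of the words $\pi w$ in $\Phi$.

Every word of $\Phi$ starts with $u$, and only the identity fixes $u$. So when $w$ starts with $u$, this sum is the coefficient of $w$ itself. This recovers $\Phi$.

*Cost.* There are $2^{q+k}(\ell+1)=O(\log n)$ queries. Each has $W=\widetilde O(Jn^2)$ and $N=O(d^\ell)=\widetilde O(n^k)$, and the latter is at most $n^{k+1}$ for large $n$. The stated bound follows. ∎
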